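# Non-Gaussian Inputs That Defeat All Balanced Cumulant Criteria for Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shalvi–Weinstein criterion of order $(p,q)$ equalizes a channel provided that the $(p,q)$ cumulant of its i.i.d. input is non-zero. For complex signals one usually takes the balanced orders $p=q$. We ask which differences $p-q$ must be available to handle every non-Gaussian complex input with finite moments. The difference zero is not enough, nor is any finite set of differences. We characterize the inputs on which the balanced criteria fail. If the $(p,p)$ cumulants vanish for all large $p$, then they vanish for all $p\ge2$, the tails are of Gaussian order, and the moment generating function has an entire spectral factor. The zeros of this factor impose an arithmetic pattern on the remaining cumulants. As a consequence, zero and the perfect squares form a sufficient set of differences, while zero and the primes do not. Zero and the positive values of a non-constant integer polynomial with positive leading coefficient suffice exactly when the polynomial has a root modulo every integer.

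## I. Introduction

A blind equalizer has to undo an unknown linear channel from the channel output alone. If the input symbols $a_n$ are independent and identically distributed (i.i.d.), the equalizer output is $z_n=\sum_l s_la_{n-l}$, where $s$ is the joint response of channel and equalizer. The aim is to leave a single non-zero $s_l$.

The paper by Benveniste, Goursat and Ruget [1] shows that, for non-Gaussian inputs, it is enough to match the distribution of $z_n$ to that of $a_n$. The report by Shalvi and Weinstein [2] reduces this to two numbers: fix the variance, and maximize the magnitude of one cumulant of order $(p,q)$ with $p+q>2$. In the complex case the report analyzes the stationary points only for $p=q$, since the other cumulants vanish for circularly symmetric inputs. We call these criteria *balanced*.

A criterion is identically zero when the corresponding input cumulant vanishes. Universality is therefore a property of a family of criteria. Is the balanced family universal? If it is not, which differences $p-q$ have to be added? The difference has a concrete meaning: by [2, Corollary 1.2], it is the order of the phase ambiguity left by matching that cumulant.

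The closest earlier result is the theorem of Marcinkiewicz [3], by which a law with only finitely many non-zero cumulants is Gaussian; see also [4]. Quantitative versions are due to Michelen and Sahasrabudhe [5], Eremenko and Fryntov [6], and Dinh, Ghosh, Tran and Tran [7]. Gaps in the cumulant sequence of a real variable are studied by Fryntov [8] and by Chen, De and Servedio [9]. For complex variables, Eriksson and Koivunen [10] treat identifiability, and Comon [11] gives a non-Gaussian example with vanishing cumulants of orders three and four. These results do not answer our question. The balanced cumulants determine only an angular average of the logarithm of the moment generating function, and we do not assume that this function exists.

In this paper we consider inputs with finite moments of all orders. First, we construct non-Gaussian inputs on which every balanced criterion vanishes (Theorem 1). We then prove a Marcinkiewicz theorem for the balanced cumulants alone and characterize all such inputs (Theorem 2). Next, we show that their usable differences $p-q\ge3$ form a union of classes defined by greatest common divisors, up to a set of density zero in each class (Theorem 3). Finally, we apply this to the choice of criteria.

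## II. Mathematical Preliminaries

An *input* is a non-constant complex random variable $a$ with finite moments of all orders. It is *Gaussian* if its real and imaginary parts are jointly Gaussian, possibly degenerately. Its cumulants $\kappa_{p,q}=\operatorname{cum}(a:p;\,a^*:q)$ are defined by the formal series

$$M(u,v)=E\,e^{ua+va^*},\qquad \ln M(u,v)=\sum_{p,q}\kappa_{p,q}\frac{u^pv^q}{p!\,q!}.$$

For $d\ge0$, *diagonal $d$* consists of the $\kappa_{q+d,q}$ with $2q+d>2$. It is *active* if one of these is non-zero. The set of active diagonals is denoted by $\Lambda(a)$. We also write

$$F_d(z)=\sum_{q\ge0}\frac{\kappa_{q+d,q}\,z^{2q+d}}{(q+d)!\,q!},\qquad K(\xi)=\ln E\,e^{2\operatorname{Re}(\xi a)},\qquad R=\sup\{r\ge 0:E\,e^{2r|a|}<\infty\}.$$

We use the following properties.

**(p.1)** We have $\kappa_{q,p}=\kappa_{p,q}^*$. Cumulants add over independent summands, and multiplying $a$ by $s$ multiplies $\kappa_{p,q}$ by $s^ps^{*q}$. Adding a constant changes only the cumulants of order one.

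**(p.2)** $\Lambda(a)$ is empty if and only if $a$ is Gaussian.

**(p.3)** If $R>0$, then $M$ is holomorphic for $|u|+|v|<2R$, and for small real $r$

$$F_d(r)=\frac1{2\pi}\int_0^{2\pi}K(re^{i\theta})e^{-id\theta}\,d\theta. \tag{1}$$

The right side is real analytic on $(-R,R)$ and continues $F_d$ to that interval. Also, if $K$ is finite on the circle $|\xi|=r$, then $R\ge r$, as one sees by using finitely many directions.

**(p.4)** If $Ea=0$, then $K$ is convex and non-negative, and

$$K(\xi)\le\frac{\pi F_0(r')}{\arccos(r/r')}\qquad\text{for }|\xi|\le r<r'<R. \tag{2}$$

Indeed, convexity gives a closed half-plane with $\xi$ on its boundary in which $K\ge K(\xi)$. This half-plane contains an arc of the circle of radius $r'$ whose angle is at least $2\arccos(r/r')$.

Finally, $\Phi^\#$ denotes the function obtained by conjugating the Taylor coefficients of $\Phi$.

## III. Development of the Results

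We keep the setting of [2]. The symbols are i.i.d. copies of an input $a$, taken to have zero mean, and truncation of the equalizer is ignored. By (p.1),

$$\operatorname{cum}(z_n:p;\,z_n^*:q)=\kappa_{p,q}\sum_ls_l^ps_l^{*q}. \tag{3}$$

Thus, if $d\notin\Lambda(a)$, every criterion with $|p-q|=d$ is zero for every channel and every equalizer. We begin by producing inputs with $0\notin\Lambda(a)$.

**Theorem 1. (construction)**

*Let $t_1,t_2,\dots$ be a finite or infinite complex sequence with $|t_l|\le Ce^{-6l}$ for some $C$, and let $S(d)=\sum_lt_l^d$. Then there is an input with a positive density such that*

$$\Lambda(a)=\{d\ge1:S(d)\ne0\}.$$

**Proof:** For a complex measure $\nu$ on $\mathbb C$, put $\hat\nu(u,v)=\int e^{ku-k^*v}\,d\nu(k)$. This transform turns convolutions into products. Let $\nu_1$ be the measure $e^{-i\varphi}d\varphi/2\pi$ on the circle $k=e^{i\varphi}$. It has total variation one, and

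$$\hat\nu_1(u,v)=u f(uv),\qquad f(y)=\sum_{n\ge0}\frac{(-y)^n}{n!\,(n+1)!}.$$

Let $h(x)=\prod_l(1-t_lx)=\sum_nh_nx^n$. Then

$$|h_n|\le C^n\sum_{l_1<\dots<l_n}e^{-6(l_1+\dots+l_n)}\le(2C)^ne^{-3n^2}.$$

Since $h_0=1$, we can choose $\epsilon>0$ with $\sum_n|h_n|\epsilon^ne^{2n^2}<\sqrt2$. Let $\nu_n$ be the $n$-fold convolution of $\nu_1$, with $\nu_0=\delta_0$. Put $\mu=\sum_nh_n\epsilon^n\nu_n$, and let $\nu$ be the convolution of $\mu$ with its conjugate reflection $U\mapsto\mu(-U)^*$. Then

$$\hat\nu(u,v)=h\big(\epsilon uf(uv)\big)\,h^\#\big(\epsilon vf(uv)\big).$$

The measure $\nu_n$ is supported in $|k|\le n$, and $(n+n')^2\le2n^2+2n'^2$. Hence $\int e^{|k|^2}d|\nu-\delta_0|<1$. Define

$$P(x)=\frac{e^{-|x|^2}}{\pi}\int e^{|k|^2}e^{kx^*-k^*x}\,d\nu(k).$$

The integral is real, because $\nu$ equals its own conjugate reflection. It differs from $1$ by less than $1$, so $P>0$. The Gaussian identity

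$$\frac1\pi\int_{\mathbb C} e^{-|x|^2}e^{(u-k^*)x+(v+k)x^*}\,dx=e^{(u-k^*)(v+k)}$$

gives $\int P(x)e^{ux+vx^*}dx=e^{uv}\hat\nu(u,v)$. In particular, $P$ is a probability density. Near the origin,

$$\ln M(u,v)=uv-\sum_{d\ge1}\frac{\epsilon^d}{d}\big(S(d)u^d+S(d)^*v^d\big)f(uv)^d .$$

The only balanced term is $uv$. Since $f(y)^d=1-dy/2+\cdots$, diagonal $d\ge1$ is active exactly when $S(d)\ne0$. Q.E.D.

**Corollary 1.1**

*For every $m\ge1$ there is a non-Gaussian input, invariant in law under rotation by $2\pi/m$, with $\Lambda(a)=m\mathbb N=\{m,2m,\dots\}$.*

**Proof:** Take the $t_l$ to be the $m$-th roots of unity, so that $h(x)=1-x^m$. Q.E.D.

In terms of the Bessel function $J_1$, this input satisfies

$$E\,e^{2\operatorname{Re}(re^{i\theta}a)}=e^{r^2}\,\big|1-\big(\epsilon e^{i\theta}J_1(2r)\big)^m\big|^2 .$$

For $m=4$ it has the rotational symmetry of a square constellation, and all its balanced criteria vanish. The next theorem shows that a Gaussian factor times a squared modulus of this kind is the general form.

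**Theorem 2. (characterization)**

*Let $a$ be a zero-mean input with $\sigma^2=E|a|^2$. The following are equivalent.*

*(a) $\kappa_{p,p}=0$ for all sufficiently large $p$.*

*(b) $\kappa_{p,p}=0$ for all $p\ge2$.*

*(c) $R=\infty$, and there is an entire function $\mathcal A$ on $\mathbb C^2$ with $\mathcal A(0,y)\equiv1$ such that*

$$E\,e^{2\operatorname{Re}(\xi a)}=e^{\sigma^2|\xi|^2}\,\big|\mathcal A(\xi,|\xi|^2)\big|^2\qquad\text{for all }\xi\in\mathbb C. \tag{4}$$

Condition (a) says that $F_0$ is a polynomial. It places no explicit restriction on the other diagonals, so our first task is to obtain exponential moments.

**Lemma 2.1**

*Under (a), $R=\infty$.*

**Proof:** Fix $\theta_0$ and take independent copies $a^{(0)},a^{(1)},\dots$ of $a$. Put

$$X_l=2\operatorname{Re}\big(e^{i(\theta_0+2\pi l/N)}a^{(l)}\big),\qquad Y=\sum_{l=0}^{N-1}X_l .$$

Below, $c$ and $C$ denote positive constants that depend only on the law of $a$.

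*Step 1: $R>0$.* Summing over the rotations removes every term whose difference $p-q$ is not divisible by $N$. The formal series $\ln Ee^{zY}$ therefore agrees with $NF_0(z)$ in all degrees below $N$. For even $k$ and $N=k+1$, Jensen's inequality and Cauchy's estimate on $|z|=1$ give

$$EX_0^k\le EY^k=k!\,[z^k]e^{NF_0(z)}\le k!\,C^{k+1}.$$

Taking $\theta_0=0$ and $\theta_0=\pi/2$ shows that $R>0$. By (p.3), the polynomial $F_0$ satisfies (1) on all of $(-R,R)$.

*Step 2: a zero-free region.* Suppose that $R<\infty$. Let $\delta>0$ be small and put $r=R-3\delta$. By (2) with $r'=R-\delta$,

$$0\le K(\xi)\le C\delta^{-1/2}\qquad\text{for }|\xi|\le R-2\delta .$$

For $|\xi|=r$, let $E_\xi$ denote expectation with the weight $e^{2\operatorname{Re}(\xi a)-K(\xi)}$. Applying the last bound at $\xi\pm\delta$ and $\xi\pm i\delta$ gives $E_\xi e^{\delta|a|}\le4\exp(C\delta^{-1/2})$. By Jensen's inequality, $E_\xi e^{c\delta^{3/2}|a|}\le3/2$ for small $c$. Consequently

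$$\left|\frac{M(u,v)}{M(\xi,\xi^*)}-1\right|\le\frac12\qquad\text{if }|u-\xi|+|v-\xi^*|\le c\delta^{3/2}.$$

Put $\rho=c\delta^{3/2}$, with a smaller $c$. In the region $|z-r|\le\rho$, $|\operatorname{Im}\theta|\le\rho$, the function $M(ze^{i\theta},ze^{-i\theta})$ has positive real part. Its principal logarithm is holomorphic there, periodic in $\theta$, and bounded by $C\delta^{-1/2}$.

The $n$-th Fourier coefficient of this logarithm in $\theta$ is thus at most $C\delta^{-1/2}e^{-\rho|n|}$ in magnitude. The zeroth coefficient is $F_0(z)$, since this holds for real $z$. Summing over the $N$ rotations, we obtain for $N\ge1/\rho$ and $|z-r|\le\rho$

$$Ee^{zY}=e^{NF_0(z)+\eta_N(z)},\qquad|\eta_N(z)|\le C\delta^{-1/2}Ne^{-\rho N}. \tag{5}$$

*Step 3: passing beyond $R$.* Let $\tilde E$ denote expectation with weight proportional to $e^{rY}$. Under this weight the $X_l$ remain independent, and the law of $X_0$ does not depend on $N$. Put

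$$\Psi(\tau)=F_0(r+\tau)-F_0(r)-\tau F_0'(r),$$

so that $|\Psi(\tau)|\le C|\tau|^2$ for $|\tau|\le1$. By (5),

$$\tilde Ee^{\tau(Y-NF_0'(r))}=e^{N\Psi(\tau)}+e^{N\Psi(\tau)}\big(e^{\eta_N(r+\tau)-\eta_N(r)}-1\big).$$

Take $J=\lceil4\rho^{-1}\ln(1/\rho)\rceil$ and $N=Jk$, with $k$ even and large. We estimate the coefficient of $\tau^k$ in each term. For the first term, Cauchy's estimate on $|\tau|=J^{-1/2}$ gives $e^{Ck}J^{k/2}$. For the second we use $|\tau|=\rho$. If $\delta$ is so small that $C\rho\le1/2$, the bound is

$$C\delta^{-1/2}Ne^{CN\rho^2-\rho N}\rho^{-k}\le C\delta^{-1/2}Jk\,\rho^{k},$$

which is below one for large $k$. Hence, for all large even $k$,

$$\tilde E(X_0-\tilde EX_0)^k\le\tilde E(Y-\tilde EY)^k\le2^k\,\tilde E\big(Y-NF_0'(r)\big)^k\le k!\,(C\sqrt J)^k .$$

It follows that $Ee^{(r+\tau)X_0}<\infty$ for $0\le\tau<c/\sqrt J$, whatever the value of $\theta_0$. Now $c/\sqrt J$ is of order $\delta^{3/4}/\sqrt{\ln(1/\delta)}$, which exceeds $4\delta$ for small $\delta$. So $K$ is finite on the circle of radius $R+\delta$, contradicting (p.3). Q.E.D.

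Now set $G(z,w)=M(zw,z/w)$, which is holomorphic for $z\in\mathbb C$ and $w\neq0$. For real $z$ it is positive on $|w|=1$, and so has a classical spectral (Wiener–Hopf) factorization in $w$. Such factors may in general branch when $z$ becomes complex. Under (a) they do not.

**Lemma 2.2**

*Under (a), there is an entire function $A$ on $\mathbb C^2$ with $A(z,0)\equiv1$ such that*

$$G(z,w)=e^{F_0(z)}A(z,w)\,A^\#(z,1/w).$$

*Near the origin, $\ln A(z,w)=\sum_{d\ge1}F_d(z)w^d$.*

**Proof:** By a *splitting at $z$* we mean a pair $(A,B)$ of entire functions of one variable with

$$A(0)=B(0)=1,\qquad G(z,w)=e^{F_0(z)}A(w)B(1/w).$$

For any splitting, Jensen's formula gives

$$\frac1{2\pi}\int_0^{2\pi}\ln|G(z,e^{i\theta})|\,d\theta-\operatorname{Re}F_0(z)=\sum_{A(w)=0}\ln^+\frac1{|w|}+\sum_{B(1/w)=0}\ln^+|w|. \tag{6}$$

*Step 1: small $z$.* For small $z$ and $1/2\le|w|\le2$,

$$\ln G=F_0(z)+\sum_{d\ge1}F_d(z)w^d+\sum_{d\ge1}F_d^\#(z)w^{-d}.$$

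Exponentiate the two sums. Each factor extends to an entire function of its argument, by dividing $G$ by the other factors. This gives a family of splittings, holomorphic in $z$, with $B=A^\#$.

For such $z$ there is no other splitting. The left side of (6) is zero and $G$ has no zeros on $|w|=1$. So $A$ must take exactly the zeros outside the unit circle, and $B(1/w)$ those inside. Two splittings with the same zeros coincide, since the ratio of their first factors is entire and tends to $1$ at infinity.

*Step 2: local form of all splittings.* Fix a disc $|z|\le L$. On a neighborhood of it, the left side of (6) is at most some constant $C_L$. In any splitting there, the zeros of $A$ satisfy $|w|\ge e^{-C_L}$, and those of $B(1/w)$ satisfy $|w|\le e^{C_L}$.

Fix $z_1$ in the disc. Divide $G$ by a power of $z-z_1$, if necessary, so that the quotient does not vanish identically at $z=z_1$. Choose $T>e^{C_L}$ so that this quotient has no zeros on $|w|=T^{\pm1}$ for $z$ in a small disc $U$ about $z_1$. Its zeros $w_1(z),\dots,w_n(z)$ between these circles are then constant in number, and their symmetric functions are holomorphic in $U$.

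Remove these zeros and a power of $w$, and split the Laurent series of the logarithm as in Step 1. This gives

$$G(z,w)=\gamma(z)\,w^{-k}\prod_{l=1}^n\Big(1-\frac w{w_l}\Big)\,A_0(z,w)\,B_0(z,1/w).$$

Here $A_0$ and $B_0$ are holomorphic on $U\times\mathbb C$. They equal $1$ when the second argument is zero, and they have no zeros when its magnitude is at most $T$.

In a splitting at $z\in U$, the zeros with $|w|>T$ must belong to $A$, and those with $|w|<1/T$ to $B(1/w)$. Therefore, for some $I\subset\{1,\dots,n\}$,

$$A(w)=A_0(z,w)\prod_{l\in I}\Big(1-\frac w{w_l}\Big),\qquad B(w)=B_0(z,w)\prod_{l\notin I}(1-w_lw). \tag{7}$$

To see that no further factors occur, let $A_1,B_1$ be the quotients of the left sides by the right sides. They are entire and zero-free, and $A_1(w)B_1(1/w)$ is a constant times a power of $w$. That power is zero by the winding number. Liouville's theorem then gives $A_1=B_1=1$.

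*Step 3: continuation.* Cover $|z|\le L$ by finitely many such discs $U$, slightly shrunk. There is a finite set $Z$ outside which all the roots $w_l$ can locally be labeled holomorphically and $G(z,\cdot)\not\equiv0$.

Near a point outside $Z$, a holomorphic family of splittings is given by (7) with one fixed $I$. This follows from the identity theorem, because there are only finitely many choices of $I$. Formula (7) then continues the family as far as the roots are holomorphic, and the splitting identity persists. So the family of Step 1 continues along every path in $\{|z|<L\}\setminus Z$.

After a closed path based near the origin we again have a family of splittings. By Step 1 it is the original family. The continuation is therefore single-valued. By (7) it is locally bounded near $Z$, so its singularities there are removable. Since $L$ is arbitrary, $A$ and $B=A^\#$ are entire. Q.E.D.

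**Proof of Theorem 2:** Assume (a). By Lemma 2.2, equation (6) holds at every $z$, and its right side is non-negative. Moreover $G(z,e^{i\theta})=Ee^{2z\operatorname{Re}(e^{i\theta}a)}$, so $|G(z,e^{i\theta})|\le G(\operatorname{Re}z,e^{i\theta})$. With (1), this yields

$$\operatorname{Re}F_0(z)\le F_0(\operatorname{Re}z)\qquad\text{for all }z\in\mathbb C. \tag{8}$$

We now argue as in the classical proof of Marcinkiewicz's theorem [4]. The polynomial $F_0$ is even and non-negative on the real line, so its leading coefficient is positive. If its degree $n$ exceeded two, then (8) at $z=xe^{2\pi i/n}$, with $x\to\infty$, would give $1\le\cos^n(2\pi/n)$, which is false. Hence $F_0(z)=\sigma^2z^2$, which is (b).

By the expansion in Lemma 2.2, the coefficient of $w^d$ in $A$ has the form $z^d\alpha_d(z^2)$, with $\alpha_d$ entire. By Cauchy's estimate and the maximum principle, $\alpha_d$ tends to zero on every disc faster than any geometric sequence. So $\mathcal A(u,y)=\sum_d\alpha_d(y)u^d$ is entire, and Lemma 2.2 at $z=r$, $w=e^{i\theta}$ gives (4). This proves (c).

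Conversely, assume (c). For small $\xi$, the function $\ln\mathcal A(\xi,|\xi|^2)$ is a series in the monomials $\xi^d|\xi|^{2q}$ with $d\ge1$. Its angular mean is zero, so $F_0(r)=\sigma^2r^2$. Thus (c) implies (b), and (b) plainly implies (a). Q.E.D.

**Corollary 2.1**

*Under the conditions (a)–(c), $Ee^{c|a|^2}$ is finite for $0<c<1/(8\sigma^2)$ and infinite for $c>1/\sigma^2$.*

**Proof:** Inequality (2) with $r'=\sqrt2\,r$ gives $K(\xi)\le8\sigma^2|\xi|^2$. Averaging $e^{K(\xi)}$ over a circular Gaussian $\xi$ of variance $c$ gives $Ee^{c|a|^2}\le(1-8\sigma^2c)^{-1}$. In the other direction, the angular mean of $K$ is $\sigma^2r^2$, so

$$e^{\sigma^2r^2}\le Ee^{2r|a|}\le e^{r^2/c}\,Ee^{c|a|^2}.$$

Let $r\to\infty$. Q.E.D.

Corollary 2.1 confines the failure to tails of Gaussian order. Every bounded input, and in particular every finite constellation, has infinitely many usable balanced criteria. So does every input that is not sub-Gaussian. No symmetry is needed in either case.

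**Corollary 2.2**

*Under the conditions (a)–(c), every active diagonal has infinitely many non-zero entries.*

**Proof:** Since $K\ge0$, equation (1) gives $|F_d(r)|\le\sigma^2r^2$ for all real $r$. If $F_d$ is a polynomial, its degree is therefore at most two, and diagonal $d$ is inactive. Q.E.D.

We next ask which sets occur as $\Lambda(a)$. Every set $\Lambda$ containing $0$ does. Take a compound Poisson input whose jumps lie on the unit circle with density proportional to $1+\sum_{d\in\Lambda\setminus\{0\}}2^{-d}\cos d\theta$. Its cumulants are proportional to the Fourier coefficients of that density.

The sets that omit $0$ are much more rigid. We call $\{d\ge1:\gcd(d,m)=e\}$, where $e$ divides $m$, a *divisor class*. The choice $e=m$ gives $m\mathbb N$. We call a set of integers *thin* if it has Banach density zero, that is, if its proportion in an interval tends to zero uniformly as the length of the interval grows.

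**Theorem 3. (the active diagonals)**

*(a) Let $a$ be a non-Gaussian input with $0\notin\Lambda(a)$. There is a collection of divisor classes, including one of the form $m\mathbb N$, that covers every $d\ge3$ in $\Lambda(a)$. Each of these classes lies in $\Lambda(a)$ apart from a thin set.*

*(b) Conversely, the union of any collection of divisor classes that includes some $m\mathbb N$ equals $\Lambda(a)$ for some input.*

*(c) The thin sets cannot be omitted, and their densities obey no fixed rate of decay. Let $\omega(x)>0$ tend to zero. There is a non-Gaussian input with $0\notin\Lambda(a)$ such that, for every $m$, there are arbitrarily large $x$ for which more than $x\omega(x)$ multiples of $m$ in $[1,x]$ are inactive.*

We need a lemma on power sums. Its method, grouping terms whose ratios are roots of unity, comes from the theory of linear recurrences [12].

**Lemma 3.1**

*Let $(t_l)$ be a non-empty sequence of non-zero complex numbers with $\sum|t_l|^3<\infty$, and let $S(d)=\sum t_l^d$ for $d\ge3$. Suppose that $d_0=0$, or that $d_0\ge3$ and $S(d_0)\ne0$.*

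*Then there are $m\ge1$, $\rho>0$ and $\beta\in\mathbb R^k$, where $k\ge0$ and $1,\beta_1,\dots,\beta_k$ are rationally independent, with the following property. For each $0\le b<m$ with $\gcd(b,m)=\gcd(d_0,m)$,*

$$S(b+mn)=\rho^{\,b+mn}\big(Q_b(n\beta)+o(1)\big)\qquad(n\to\infty), \tag{9}$$

*where $Q_b$ is a non-zero trigonometric polynomial on $\mathbb R^k/\mathbb Z^k$. If $d_0=0$, then $Q_0(0)>0$. The zeros of $S$ in each of these progressions form a thin set.*

**Proof:** Put two terms in the same group if their ratio is a root of unity. Each group $\Gamma$ is finite. Choose $\tau_\Gamma\in\Gamma$ and write

$$S(d)=\sum_\Gamma\tau_\Gamma^dP_\Gamma(d),\qquad P_\Gamma(d)=\sum_{t_l\in\Gamma}(t_l/\tau_\Gamma)^d .$$

Some group has $P_\Gamma(d_0)\ne0$. Let $\rho$ be the largest $|\tau_\Gamma|$ among such groups. The finitely many numbers $t_l/\rho$ with $|t_l|\ge\rho$ generate a multiplicative group. Let $m$ be the order of its torsion subgroup.

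If $|\tau_\Gamma|\ge\rho$, the ratios within $\Gamma$ are $m$-th roots of unity. Since $b\equiv jd_0\pmod m$ for some $j$ prime to $m$, the number $P_\Gamma(b)$ is a Galois conjugate of $P_\Gamma(d_0)$. It therefore vanishes whenever $|\tau_\Gamma|>\rho$, and it is non-zero for some group with $|\tau_\Gamma|=\rho$. Hence

$$\rho^{-b-mn}S(b+mn)=\sum_{|\tau_\Gamma|=\rho}P_\Gamma(b)\,(\tau_\Gamma/\rho)^b\,(\tau_\Gamma/\rho)^{mn}+o(1).$$

The numbers $(\tau_\Gamma/\rho)^m$ in this sum are distinct, and they generate a torsion-free subgroup of the unit circle. Expressing them in a basis $e^{2\pi i\beta_1},\dots,e^{2\pi i\beta_k}$ of that subgroup gives (9), with $Q_b\ne0$. If $d_0=0$, then $Q_0(0)$ is the number of terms of largest magnitude.

The measure of $\{|Q_b|\le\eta\}$ tends to zero with $\eta$. The sequence $n\beta$ is equidistributed on the torus, uniformly over long intervals of $n$ [13]. Together with (9), these two facts show that the zeros are thin. Q.E.D.

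**Proof of Theorem 3:** (a) We may assume $Ea=0$. Fix $r>0$. At $z=r$ the left side of (6) is zero and $G$ is positive on the unit circle. So $A(r,\cdot)$ has no zeros in the closed unit disc, and

$$K(re^{i\theta})=\sigma^2r^2+2\operatorname{Re}\ln A(r,e^{i\theta}).$$

By (1), $F_d(r)$ is the coefficient of $w^d$ in $\ln A(r,w)$ for $d\geq1$.

For $|w|\ge1$, Corollary 2.1 gives $|G(r,w)|\le Ee^{2r|w||a|}\le e^{C|w|^2}$, with $C$ depending on $r$. Since $A^\#(r,1/w)\to1$ at infinity, the entire function $A(r,\cdot)$ has order at most two. Let $t_l$ be the reciprocals of its zeros. Hadamard's factorization theorem gives $\sum|t_l|^3<\infty$ and

$$F_d(r)=-\frac1d\sum_lt_l^d\qquad(d\ge3). \tag{10}$$

Let $d_0\ge3$ be active, and choose $r$ with $F_{d_0}(r)\ne0$. Lemma 3.1 and (10) give a divisor class that contains $d_0$ and is active apart from a thin set. Applying the lemma to the same sequence with $d_0=0$ gives such a class of the form $m\mathbb N$.

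It remains to show that some $d_0\ge3$ is active. Suppose not. Let $\zeta=e^{2\pi i/3}$, and let $a',a''$ be independent copies of $a$. By (p.1), the sum $a+\zeta a'+\zeta^2a''$ has no active diagonal, so it is Gaussian. Cramér's theorem [4] states that independent summands of a Gaussian vector are Gaussian. This contradicts the assumption on $a$.

(b) By splitting classes, we may assume that each has the form $\{\gcd(d,n)=e\}$ with $m\mid n$. For such a class let $\zeta=e^{2\pi i/n}$. Form a block in which $\zeta^k$, for $0\le k<n$, appears with multiplicity

$$n+\sum_{0\le b<n,\ \gcd(b,n)=e}\zeta^{-kb}.$$

The sum is a Ramanujan sum, so this multiplicity is a non-negative integer. The $d$-th power sum of the block is

$$n^2\,\mathbf 1[n\mid d]+n\,\mathbf 1[\gcd(d,n)=e]\ \ge0 .$$

There are at most countably many blocks. Scale them by positive numbers small enough for Theorem 1, and list them in succession. No cancellation can occur, and $n\mathbb N\subset m\mathbb N$. Hence $S(d)\ne0$ exactly on the given union.

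(c) We build a sequence made of pairs $(t,t')$ with $|t|=|t'|$. Start with the pair $(1,1)$, the set $V=\emptyset$ and $n=1$. At stage $k$ we have finitely many pairs whose power sums vanish on $V\subset[1,n]$.

Take a large multiple $q$ of $k!$, with $q>\max(n,2^k)$. Rotate the second member of each pair through an angle of at most $\pi/q$, so that $t'^q=-t^q$. The resulting power sums $S(d)$ are $O(1/q)$ on $V$. By Newton's identities there are $y_1,\dots,y_n$ such that, for $1\le d\le n$,

$$\sum_ly_l^d=\begin{cases}-S(d)/(1+e^{i\pi d/q}),&d\in V,\\0,&d\notin V.\end{cases}$$

These numbers tend to zero as $q\to\infty$. Append the pairs $(y_l,e^{i\pi/q}y_l)$ with $y_l\ne0$, taking $q$ so large that each new entry satisfies $|t_l|\le e^{-6l}$ at its position in the list.

The power sums now vanish on $V$ and at every odd multiple of $q$. Choose $n'>q$ so large that $[1,n']$ contains more than $n'\omega(n')$ odd multiples of $q$. Add these multiples to $V$, replace $n$ by $n'$, and pass to the next stage.

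The magnitudes of the entries never change, and their rotations are summable. So the entries converge, and by dominated convergence the limiting power sums vanish on the union of the sets $V$. They do not all vanish, by Lemma 3.1. Theorem 1 now supplies the required input, since $m$ divides $q$ at every stage $k\ge m$. Q.E.D.

## CHOICE OF CRITERIA

We first check that an active diagonal yields a usable criterion even when $p\ne q$, the case set aside in [2]. The argument is elementary and is included for completeness.

**Lemma 3.2**

*If $p+q>2$ and $\kappa_{p,q}\ne0$, then every local maximum of the magnitude of (3), subject to $\sum|s_l|^2=1$, has exactly one non-zero $s_l$.*

**Proof:** Let $x_l=s_l^ps_l^{*q}$ and $x=\sum x_l$. If $p\ne q$, each non-zero $x_l$ can be rotated freely. At a local maximum, $x-x_l$ must then be a non-negative multiple of $x_l$. So all non-zero $x_l$ have the same phase, as they do automatically when $p=q$.

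With the phases held fixed, $|x|=\sum(|s_l|^2)^{(p+q)/2}$ is strictly convex in the powers $|s_l|^2$. If two of these are positive, an arbitrarily small transfer between them, in one direction or the other, increases $|x|$. Q.E.D.

Call a set $\mathcal D$ of non-negative integers *universal* if it meets $\Lambda(a)$ for every non-Gaussian input $a$. Every such input is then equalized, without spurious maxima, by some criterion with $p-q\in\mathcal D$.

**Corollary 3.1**

*(i) A universal set contains $0$ and a positive multiple of every positive integer. In particular, it is infinite.*

*(ii) A set containing $0$ is universal if none of its intersections with the sets $m\mathbb N$ is thin.*

*(iii) Let $g$ be a non-constant integer polynomial with positive leading coefficient. The set consisting of $0$ and the positive values $g(n)$, $n\ge1$, is universal if and only if $g$ has a root modulo every positive integer.*

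*(iv) Let $c$ be an integer. The set consisting of $0$ and the positive numbers $\ell+c$, with $\ell$ prime, is universal if and only if $c=\pm1$.*

*(v) For every infinite set $W$ of positive integers, $\{|x-y|:x,y\in W\}$ is universal.*

**Proof:** An input uniform on the unit circle has $\Lambda(a)=\{0\}$. Together with Corollary 1.1, this proves (i), and hence the necessity in (iii).

For the necessity in (iv), let $c\ne\pm1$ and take a prime $\ell_0$ dividing $c$. Only one of the numbers $\ell+c$ is divisible by $\ell_0$. So a high power of $\ell_0$ has no positive multiple in the set.

For the sufficiency statements, let $a$ be non-Gaussian with $0\notin\Lambda(a)$. Part (ii) is immediate from Theorem 3(a). For the others, take $m$, $\beta$ and $Q_0$ from the proof of Theorem 3(a), with $d_0=0$. By (9) and (10), there is a neighborhood $U$ of zero in the torus such that $mn$ is active whenever $n$ is large and $n\beta\in U$.

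In (iii), choose $n_0\geq 1$ with $m\mid g(n_0)$. Then $n_j=g(n_0+mj)/m$ is a non-constant integer polynomial in $j$. Weyl's theorem [13] states that a real polynomial with an irrational non-constant coefficient is equidistributed modulo one. Applied to each non-trivial character, it shows that $n_j\beta$ is equidistributed on the torus. So it enters $U$ infinitely often.

In (iv), the primes $\ell\equiv-c\pmod m$ form a positive proportion of all primes. Vinogradov's theorem [14] states that the average of $e^{2\pi i\alpha\ell}$ over the primes $\ell\le x$ tends to zero for every irrational $\alpha$. Expressing the congruence by additive characters, we find that $(\ell+c)\beta/m$ is equidistributed along those primes. So it also enters $U$ infinitely often.

In (v), compactness gives $x_1<x_2<\cdots$ in $W$, all congruent modulo $m$, such that $(x_j-x_1)\beta/m$ converges on the torus and $x_{j+1}-x_j\to\infty$. Then $x_{j+1}-x_j$ is active for large $j$. Q.E.D.

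For example, with $0$ included, the values of $n^2$ and of $n^2-1$ form universal sets, and the values of $n^2+1$ do not. By (v), a universal set can be arbitrarily sparse. The conditions in (iii) and (iv) are the ones familiar from the theory of van der Corput sets [15], from which the equidistribution step is borrowed.

**Corollary 3.2**

*Let $\mathcal D$ be universal, for instance $\mathcal D=\{0,1,4,9,\dots\}$. If each diagonal $d\in\mathcal D$ of an input has only finitely many non-zero entries, then the input is Gaussian.*

**Proof:** By Theorem 2, diagonal $0$ is inactive. By Corollary 2.2, so is every other diagonal in $\mathcal D$. Q.E.D.

Corollary 3.2 strengthens Marcinkiewicz's theorem for complex variables. Only a sparse set of diagonals has to terminate, and each may terminate at its own place.

**Comment:** By Theorem 3(c), the necessary condition in Corollary 3.1(i) is not sufficient for arbitrary sets $\mathcal D$, and we do not give a test that covers them all. Our results concern exact cumulants of inputs with all moments finite. Estimation from finite records is not considered.
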